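\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\Div}{div}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Nonlinear SPDE with non-Lipschitz L\'evy noise]{Nonlinear SPDE with non-Lipschitz L\'evy noise: well-posedness for all $p>1$ and criteria for unique ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60H15, 35K92, 60G51, 37L40}
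\keywords{Nonlinear stochastic PDE, L\'evy noise, non-Lipschitz coefficients, path-wise uniqueness, invariant measure.}

\begin{document}

\begin{abstract}
We consider a divergence-form SPDE on a bounded Lipschitz domain, with $p$-growth, a Lipschitz convection term, and square-integrable multiplicative L\'evy noise that acts pointwise and grows at most linearly. Kavin and Majee proved well-posedness for $p>2$ and Lipschitz noise whose jump coefficient is a strict contraction. We prove existence and path-wise uniqueness of strong solutions for every $p>1$, in every dimension, for a class of non-Lipschitz noises. The Wiener coefficient satisfies the Yamada--Watanabe condition. The condition on the jump coefficient admits any Lipschitz constant and, for order-preserving jumps, H\"older exponent $1/2$ in $L^2$ of the intensity measure. No smaller exponent suffices in general. Under a growth bound on the noise, automatic for $p>2$, an invariant measure exists on $L^1$. For order-preserving jumps it is unique and mixing if one mode of the noise is strictly increasing in the solution, or if the noise is Lipschitz and the operator is strongly monotone like the $p$-Laplacian with $p\le2$.
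\end{abstract}

\maketitle

\section{Introduction}
Fix a bounded Lipschitz domain $D\subset\R^d$ and a stochastic basis $(\Omega,\mathcal F,\mathbb P,\{\mathcal F_t\})$ with the usual conditions. The basis carries a cylindrical Wiener process $W=\sum_ne_n\beta_n$ and an independent Poisson random measure $N$ with intensity $m({\rm d}z)\dd t$, where $(E,\mathcal E,m)$ is $\sigma$-finite and countably generated. Both are adapted, and their increments after time $t$ are independent of $\mathcal F_t$. Write $\widetilde N=N-m({\rm d}z)\dd t$. This article concerns the problem
\begin{equation}\label{eq:main}
\begin{aligned}
{\rm d}u-\Div\big(A(x,u,\nabla u)+F(u)\big)\dd t&=U\dd t+h(x,u)\dd W+\int_E\eta(x,u(t-);z)\,\widetilde N({\rm d}z,{\rm d}t),\\
u&=0\ \text{ on }(0,T)\times\partial D,\qquad u(0)=u_0 .
\end{aligned}
\end{equation}
Here $h\dd W=\sum_nh_n\dd\beta_n$, the flux $F$ is Lipschitz, and $U$ is a given forcing or control. The field $A$ is coercive with growth of order $p-1$, monotone in $\nabla u$ and Lipschitz in $u$. The model case is the $p$-Laplacian.

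The $p$-Laplace equation with convection and $p>2$ was solved in \cite{VZ19} for Wiener noise and in \cite{Majee} for jump noise. Vallet and Zimmermann \cite{VZ21} treated general $A$ with additive Wiener noise and $p>\frac{2d}{d+1}$. Kavin and Majee \cite{KM} proved that \eqref{eq:main} has a unique strong solution when $p>2$, $h$ is Lipschitz, and $\eta$ is Lipschitz in $u$ with constant less than one. They also obtained a weak optimal control and, under a dissipativity hypothesis, an invariant measure. They point out in \cite[Remark 3.2]{KM} that their method does not reach $\frac{2d}{d+1}<p<2$ in the presence of jumps.

For Wiener noise, Schmitz and Zimmermann \cite{SZ} later allowed H\"older coefficients, with uniqueness for exponents at least $1/2$. They take $p>\max\{1,\frac{2d}{d+2}\}$ and a total flux of growth $p-1$ in $u$, which excludes a general Lipschitz $F$ when $p<2$. The variational theories in \cite{RSZ,KuMo,BGV} derive uniqueness from local monotonicity or local Lipschitz bounds, which H\"older coefficients do not satisfy. Non-Lipschitz jump coefficients have been treated for scalar equations \cite{FuLi,LiMytnik,LiPu} and for the heat equation with stable noise \cite{YangZhou}. We know of no such result for operators with $p$-growth. The ergodic theory of the stochastic $p$-Laplace equation mostly concerns additive noise without convection; see \cite{LiuTolle,GessTolle} and the recent account \cite{BT}. The mixing rates collected in \cite{BT} for $p<2$ are much faster than the logarithmic rate below, but they restrict $p$ in terms of $d$.

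\subsection{Aim and outline of the paper}
We improve the well-posedness and invariant measure theorems of \cite{KM} in three ways. The control problem is not revisited.
\begin{itemize}
\item[i)] Every $p\in(1,\infty)$ is allowed, with the other hypotheses on $A$ and $F$ unchanged. This covers the range left open in \cite{KM}. It also covers $p<\frac{2d}{d+1}$, where $F(u)\cdot\nabla v$ need not be integrable for $u,v$ in the energy space.
\item[ii)] Neither noise coefficient has to be Lipschitz; see A.5 and A.6 below. A counterexample shows that the power in the jump condition is optimal.
\item[iii)] For $p>2$ an invariant measure exists with no further hypothesis, and for $p\le2$ under a growth bound on the noise. For order-preserving jumps we give two criteria for uniqueness and mixing. Neither asks $F$ or a Lipschitz constant to be small.
\end{itemize}

The main tool is Lemma \ref{lem:key}. It averages approximations of $|r|$ of Yamada--Watanabe type \cite{YW} over many widely separated scales, so that at most one scale produces an appreciable jump correction. The resulting $L^1$-estimate is stable under perturbations. Approximate solutions therefore form a Cauchy sequence on the given basis, and the construction needs no Skorokhod representation.

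Several ingredients are borrowed. Solutions are built as $L^1$-limits in \cite{DGG}, and $L^1$-contraction is used for ergodicity in \cite{DGT}, in both cases for porous media equations. The role of order-preserving jumps comes from \cite{FuLi,LiMytnik,LiPu}. The logarithmic estimate in Section \ref{sec:inv} adapts the elliptic uniqueness argument of \cite{BGM}. The use of a fractional moment to detect stabilization by noise is classical \cite{Khas}.

Section \ref{sec:frame} contains the hypotheses and the results. Well-posedness is proved in Section \ref{sec:wp}, invariant measures are studied in Section \ref{sec:inv}, and Section \ref{sec:ex} gives the counterexamples.

\section{Technical framework and statement of the main results}\label{sec:frame}
Function spaces are over $D$ unless stated otherwise, $\|\cdot\|_q$ is the norm of $L^q$, and $p'=p/(p-1)$. Constants $c,C>0$ may change from line to line. Put $D_t=(0,t)\times D$, $Q=\Omega\times D_T$ and $\K=\ell^2\times L^2(m)$. For a predictable $S=(H,J)$ with values in $\K$ or $L^2(D;\K)$, set
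\[
\M_t(S)=\sum_n\int_0^tH_n\dd\beta_n+\int_0^t\!\!\int_EJ\,\widetilde N({\rm d}z,{\rm d}s).
\]
The measurable coefficients $h$ and $\eta$ are combined into $\sigma(x,a)=(h(x,a),\eta(x,a;\cdot))$. For a function $v$ we abbreviate $\sigma(v)=\sigma(\cdot,v)$, $A(v)=A(\cdot,v,\nabla v)$ and $\A(v)=A(v)+F(v)$.

\subsection{Technical assumptions}
The following inequalities are required for a.e.\ $x$ and all values of the other variables. Let
\[
\Theta(x,a,b)=K_4(x)+C_5(a^2+b^2),\qquad 0\le K_4\in L^1,\quad C_5\ge0 .
\]
\begin{itemize}
\item[\bf A.1] $u_0\in L^2(\Omega;L^2)$ is $\mathcal F_0$-measurable, and $U\in L^2(Q)$ is predictable.
\item[\bf A.2] $1<p<\infty$, and $A$ is a Carath\'eodory function. There are $C_1>0$, $C_2,C_3,C_4\ge0$ and nonnegative $K_1\in L^1$, $K_2,K_3\in L^{p'}$ with
\begin{gather*}
(A(x,a,\xi)-A(x,a,\zeta))\cdot(\xi-\zeta)\ge0,\qquad A(x,a,\xi)\cdot\xi\ge C_1|\xi|^p-K_1(x),\\
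|A(x,a,\xi)|\le C_2|\xi|^{p-1}+C_3|a|^{p-1}+K_2(x),\\
|A(x,a,\xi)-A(x,b,\xi)|\le(C_4|\xi|^{p-1}+K_3(x))|a-b|.
\end{gather*}
\item[\bf A.3] $F:\R\to\R^d$ is Lipschitz and $F(0)=0$.
\item[\bf A.4] $|\sigma(x,a)|_\K^2\le K_4(x)+C_5a^2$.
\item[\bf A.5] $|h(x,a)-h(x,b)|_{\ell^2}^2\le\varrho(|a-b|)\Theta(x,a,b)$, where $\varrho$ is continuous and nondecreasing, $\varrho(r)\ge r$, and $\int_{0+}{\rm d}r/\varrho(r)=\infty$.
\item[\bf A.6] There are $L\ge0$ and a nondecreasing $\varrho_0$ with $\varrho_0(0+)=0$ such that, for $r=a-b>0$ and $\Delta(z)=\eta(x,a;z)-\eta(x,b;z)$,
\begin{gather*}
{\rm(i)}\ \int_E\Delta^2\dd m\le\varrho_0(r)\Theta(x,a,b),\qquad
{\rm(ii)}\ \int_E\frac{\Delta^2}{r+|\Delta|}\dd m\le\Theta(x,a,b),\\
{\rm(iii)}\ \int_E(r+\Delta)^-\dd m\le Lr .
\end{gather*}
\end{itemize}
We call the jumps \emph{order-preserving} if $L=0$. This holds whenever $a\mapsto a+\eta(x,a;z)$ is nondecreasing.

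\begin{rem}\label{rem:ex}
Assumption A.6 holds in each of the following cases, after enlarging $\Theta$.
\begin{itemize}
\item[a)] $\int\Delta^2\dd m\le Cr^2$ with any $C$. For (iii), use $(r+\Delta)^-\le\Delta^2/(4r)$. In particular the hypotheses of \cite{KM} imply A.1--A.6. There $|\Delta|<r$, so $L=0$.
\item[b)] The jumps are order-preserving and $\int\Delta^2\dd m\le Cr$. An example is the branching coefficient $\eta(a;z_1,z_2)=z_1\one_{\{z_2\le a\}}$ on $E=(0,\infty)^2$, with $m=\nu({\rm d}z_1)\dd z_2$ and $\int z_1^2\dd\nu<\infty$. It is discontinuous in $a$.
\item[c)] $m({\rm d}z)=z^{-1-\alpha}\dd z$ on $(0,1)$ with $1<\alpha<2$, and $\eta=zk(a)$ with $k$ nondecreasing and H\"older of exponent $1-1/\alpha$. The integral in (ii) is then at most $C(k(a)-k(b))^\alpha r^{1-\alpha}$, by scaling. This is the exponent obtained for scalar equations in \cite{LiMytnik}.
\end{itemize}
\end{rem}

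\subsection{Notion of solution and main theorem}
Let $\X$ be the set of adapted processes $X$ with weakly c\`adl\`ag paths in $L^2$ such that $X\in L^p(0,T;W_0^{1,p})$ a.s.\ and $[X]_T<\infty$, where
\[
[X]_t=\E\Big[\sup_{s\le t}\|X(s)\|_2^2+\int_0^t\|\nabla X(s)\|_p^p\dd s\Big].
\]
We write $X_-$ for the process of weak left limits.

\begin{defi}
A \emph{strong solution} of \eqref{eq:main} is a process $u\in\X$ on the given basis such that a.s., for all $t\le T$, in the sense of distributions on $D$,
\[
u(t)=u_0+\int_0^t\big(\Div\A(u)+U\big)\dd s+\M_t(\sigma(u_-)).
\]
\end{defi}

\begin{thm}[Existence of strong solution]\label{thm:exist}
Under {\rm A.1--A.6}, problem \eqref{eq:main} has a strong solution. Its paths are c\`adl\`ag in the norm of $L^2$, and
\[
[u]_T\le C\big(1+\E\|u_0\|_2^2+\|U\|_{L^2(Q)}^2\big).
\]
\end{thm}

\begin{thm}[Path-wise uniqueness]\label{thm:unique}
Assume {\rm A.2--A.6}. Let $u_1,u_2$ be strong solutions on the same basis, with data $(u_i(0),U_i)$ satisfying {\rm A.1}. Then
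\begin{equation}\label{eq:L1}
\E\|u_1(t)-u_2(t)\|_1\le e^{2Lt}\,\E\Big[\|u_1(0)-u_2(0)\|_1+\int_0^t\|U_1-U_2\|_1\dd s\Big].
\end{equation}
In particular the solution is path-wise unique. If $L=0$, then \eqref{eq:L1} also holds with each of the three differences replaced by its positive part.
\end{thm}

\subsection{Invariant measure}
Take $U=0$, and let $u(t,v)$ be the solution starting from $v\in L^2$. By \eqref{eq:L1}, the map $v\mapsto u(t,v)\in L^1(\Omega;L^1)$ extends continuously to $v\in L^1$. Put $P_t\phi(v)=\E\phi(u(t,v))$. This is a Feller semigroup on $L^1$ (Lemma \ref{lem:markov}). We work on $L^1$ because $W_0^{1,p}\not\subset L^2$ for small $p$.

Let $\lambda_1$ be the best constant in $\lambda_1\|v\|_p^p\le\|\nabla v\|_p^p$ on $W_0^{1,p}$. Consider the bound
\begin{equation}\label{eq:growth}
|\sigma(x,a)|_\K^2\le K_5(x)+c_0|a|^p\quad\text{for some }K_5\in L^1,\ 0\le c_0<2C_1\lambda_1 .
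\end{equation}
For $p>2$ it follows from A.4 and Young's inequality.

\begin{thm}\label{thm:inv}
Under {\rm A.2--A.6} and \eqref{eq:growth}, there is an invariant probability measure $\mu$ on $L^1$ with $\int\|v\|^p_{W_0^{1,p}}\,\mu({\rm d}v)<\infty$. In particular $\mu(L^2)=1$ if $p\ge\frac{2d}{d+2}$.
\end{thm}

Uniqueness can come from the noise or from the diffusion.
\begin{itemize}
\item[\bf B.1] There is $e\in\ell^2\times(L^2(m)\cap L^\infty(m))$ such that $\sigma_e(x,a):=(\sigma(x,a),e)_\K$ is strictly increasing in $a$ for a.e.\ $x$.
\item[\bf B.2] $|\sigma(x,a)-\sigma(x,b)|_\K\le C|a-b|$, $K_3\in L^2$, and
\[
(A(x,a,\xi)-A(x,a,\zeta))\cdot(\xi-\zeta)\ge c\,(1+|\xi|+|\zeta|)^{p-2}|\xi-\zeta|^2 .
\]
\end{itemize}
Condition B.1 holds if a single $h_n$ is strictly increasing in $a$, however small it is. In B.2, the requirement $K_3\in L^2$ is automatic for $p\le2$. The last inequality holds for $|\xi|^{p-2}\xi$ when $p\le2$, and for $(1+|\xi|^2)^{(p-2)/2}\xi$ for all $p>1$.

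For $0<\gamma\le1$, let $\mathcal W_\gamma$ be the transport distance with cost $\|v-v'\|_1^\gamma$.

\begin{thm}\label{thm:mix}
Assume {\rm A.2--A.6} with $L=0$.
\begin{itemize}
\item[(a)] If \eqref{eq:growth} and one of {\rm B.1}, {\rm B.2} hold, then $\mu$ is the only invariant probability measure on $L^1$, and $\mathcal W_1(P_t^*\delta_v,\mu)\to0$ for every $v\in L^1$.
\item[(b)] If \eqref{eq:growth} and {\rm B.2} hold, then $\mathcal W_1(P_t^*\delta_v,\mu)\le C(\log t)^{-1/p'}$ for $v\in L^2$ and $t\ge C(1+\|v\|_2^2)$.
\item[(c)] Suppose {\rm B.1} holds with $\sigma_e(x,a)-\sigma_e(x,b)\ge c(a-b)$ for $a>b$. Then, even without \eqref{eq:growth}, there is exactly one invariant probability measure $\mu$ on $L^1$. For some $c'>0$ and all $v\in L^1$,
\[
\mathcal W_{1/2}(P_t^*\delta_v,\mu)\le Ce^{-c't}(1+\|v\|_1^{1/2}).
\]
\end{itemize}
\end{thm}

The last statement marks the limits of these theorems.

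\begin{prop}\label{prop:sharp}\leavevmode
\begin{itemize}
\item[(i)] Let $p>1$ and $0<\gamma<1/2$. There are data satisfying {\rm A.1--A.5}, with order-preserving jumps and $\|\Delta\|_{L^2(m)}\le Cr^\gamma$, for which \eqref{eq:main} has two solutions on some basis. Hence $\Theta$ cannot be replaced by $(1+r^{-\eps})\Theta$ in {\rm A.6(ii)}, for any $\eps>0$.
\item[(ii)] For every $p>2$ there is a bounded Lipschitz $B$ such that the equation with $A=|\xi|^{p-2}\xi+B(x,a)$, $F=0$ and $\sigma=0$ has infinitely many stationary solutions.
\item[(iii)] For $p=2$ and $d\ge3$, the rate in Theorem \ref{thm:mix}(b) cannot in general be improved beyond a power of $\log t$.
\end{itemize}
\end{prop}

\section{Well-posedness of solution}\label{sec:wp}
Fix an integer $s_0>d/2+1$ and put $\mathbb Y=H^{-s_0}(D)$. Then $L^1\subset\mathbb Y$, and $\Div:(L^1)^d\to\mathbb Y$ is bounded. We often use that $|\Div F(v)|\le C|\nabla v|$ for $v\in W^{1,p}_0$. The convection term is thus an integrable function even when $F(v)\notin L^{p'}$.

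\subsection{It\^o formula and a-priori estimate}
An \emph{entropy} is a convex $\Phi\in C^2(\R)$ with $\Phi(0)=\Phi'(0)=0$ and $\Phi',\Phi''$ bounded. For $S=(H,J)\in\K$, put
\[
R_\Phi(r,y)=\Phi(r+y)-\Phi(r)-\Phi'(r)y,\qquad
\I_\Phi(r,S)=\tfrac12\Phi''(r)|H|^2+\int_ER_\Phi(r,J)\dd m .
\]
Since $|\partial_yR_\Phi|\le\|\Phi''\|_\infty|y|$, we have
\begin{equation}\label{eq:Ilip}
|\I_\Phi(r,S)-\I_\Phi(r,S')|\le\|\Phi''\|_\infty(|S|+|S'|)\,|S-S'| .
\end{equation}

In this subsection $X$ is adapted, weakly c\`adl\`ag in $L^2$, lies in $L^p(0,T;W_0^{1,p})$ a.s., and satisfies
\[
X(t)=X(0)+\int_0^t(\Div G+f)\dd s+\M_t(S).
\]
Here $G$ and $f$ are progressively measurable with $G\in L^{p'}(D_T)^d$ and $f\in L^1(D_T)$ a.s., and $S=(H,J)\in L^2(Q;\K)$ is predictable. For Wiener noise, a formula like the next one appears in \cite{SaZ}.

\begin{lem}\label{lem:ito}
For every entropy $\Phi$, a.s.\ for all $t\le T$,
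\begin{equation}\label{eq:ito}
\begin{aligned}
\int_D\Phi(X(t))+\int_{D_t}\Phi''(X)G\cdot\nabla X
&=\int_D\Phi(X(0))+\int_{D_t}\Phi'(X)f\\
&\quad+\M_t\Big(\int_D\Phi'(X_-)S\dd x\Big)+\mathcal V^\Phi_t ,
\end{aligned}
\end{equation}
where
\[
\mathcal V_t^\Phi=\frac12\int_{D_t}\Phi''(X)|H|^2+\int_0^t\!\!\int_E\int_DR_\Phi(X_-,J)\dd x\,N({\rm d}z,{\rm d}s).
\]
The process $\mathcal V^\Phi$ is nondecreasing, and $\E\mathcal V^\Phi_t=\E\int_{D_t}\I_\Phi(X,S)$.
\end{lem}

\begin{proof}
Let $\varphi\in C_c^\infty(D)$, and denote mollification in $x$ by a superscript $\eps$. For small $\eps$ and $x\in\operatorname{supp}\varphi$, the process $X^\eps(\cdot,x)$ is a real semimartingale. Apply the scalar It\^o formula to $\Phi(X^\eps)$, multiply by $\varphi$, and integrate in $x$ by the stochastic Fubini theorem. The divergence term becomes
\[
-\int_{D_t}\varphi\,\Phi''(X^\eps)G^\eps\cdot\nabla X^\eps-\int_{D_t}\Phi'(X^\eps)G^\eps\cdot\nabla\varphi .
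\]
On $\operatorname{supp}\varphi$ we have, path by path, $\nabla X^\eps\to\nabla X$ in $L^p$, $G^\eps\to G$ in $L^{p'}$ and $f^\eps\to f$ in $L^1$. Also $X^\eps(t)\to X(t)$ and $X^\eps(t-)\to X(t-)$ in $L^2$ for every $t$, and $S^\eps\to S$ in mean square. The functions $\Phi',\Phi''$ are bounded and continuous, and $R_\Phi(r,y)\le Cy^2$. Hence all time integrals converge uniformly in $t$ in probability, and the other two terms converge for each $(\omega,t)$. This gives \eqref{eq:ito} with the weight $\varphi$ and the extra term $-\int_{D_t}\Phi'(X)G\cdot\nabla\varphi$.

Let $\rho=\operatorname{dist}(\cdot,\partial D)$. Take $0\le\varphi_j\le1$ with $\varphi_j=1$ on $\{\rho>1/j\}$ and $|\nabla\varphi_j|\le Cj$. The extra term is at most
\[
C\int_{D_T}\one_{\{\rho\le1/j\}}\,|G|\,|X|/\rho .
\]
It tends to zero by Hardy's inequality $\|v/\rho\|_p\le C\|\nabla v\|_p$ on $W_0^{1,p}$. The remaining terms converge by dominated convergence.
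\end{proof}

Fix an even continuous $\chi$ with $\one_{[-1,1]}\le\chi\le\one_{[-2,2]}$. Let $\Phi_k$ be the entropy with $\Phi_k''=\chi(\cdot/k)$.

\begin{lem}\label{lem:energy}
Suppose $f=\Div F(X)+g$ with $g\in L^2(Q)$. Then \eqref{eq:ito} holds with $g$ in place of $f$, both for $\Phi=\Phi_k$ and for $\Phi(r)=r^2/2$. The paths of $X$ are c\`adl\`ag in the norm of $L^2$. If moreover $\int_DG\cdot\nabla X\ge c\|\nabla X\|_p^p-C_0$, then
\begin{equation}\label{eq:energy}
[X]_t\le C(c,C_0,T)\Big(1+\E\|X(0)\|_2^2+\E\int_{D_t}(g^2+|S|^2)\Big).
\end{equation}
\end{lem}

\begin{proof}
The function $\Phi_k'(X)\Div F(X)$ is the divergence of $\int_0^X\Phi_k'F'\dd r\in(W_0^{1,p})^d$, so its integral vanishes. The paths of $X$ are bounded in $L^2$, $|\Phi_k'(r)|\le|r|$ and $0\le\Phi_k''\le1$. Dominated convergence, for the ordinary and the stochastic integrals, gives the formula for $r^2/2$.

That formula shows that $\|X\|_2^2$ is c\`adl\`ag. With $y=\M_t(S)-\M_{t-}(S)=X(t)-X(t-)$, its jump at $t$ is
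\[
2(X(t-),y)_{L^2}+\|y\|_2^2=\|X(t)\|_2^2-\|X(t-)\|_2^2 .
\]
So the norms converge along both one-sided weak limits, and these limits are strong.

For \eqref{eq:energy}, stop when $\|X\|_2$ first exceeds $R$. By the Burkholder--Davis--Gundy inequality, the expected supremum of the martingale is at most $C\E[\sup\|X_-\|_2(\int_{D_t}|S|^2)^{1/2}]$, which is finite. Absorb this term and the term with $g$ by Young's inequality, and let $R\to\infty$.
\end{proof}

\subsection{The $L^1$-estimate}

\begin{lem}\label{lem:key}
For each $\eps\in(0,1)$ there is an even entropy $\Upsilon=\Upsilon_\eps$ such that $\Upsilon'=1$ on $[\eps,\infty)$, $|r|\Upsilon''(r)\le\eps$ for all $r$, and
\begin{equation}\label{eq:key}
\I_\Upsilon\big(a-b,\sigma(x,a)-\sigma(x,b)\big)\le2L|a-b|+10\,\eps\,\Theta(x,a,b).
\end{equation}
In particular $|r|-\eps\le\Upsilon(r)\le|r|$.
\end{lem}

\begin{proof}
Fix an integer $n\ge1/\eps$ and put $r_0=\eps$. Given $r_{i-1}$, use $\int_{0+}1/\varrho=\infty$ to choose a continuous $\psi_i$ with compact support in $(0,r_{i-1}/(2n))$, such that $0\le\psi_i\le1/\varrho$ and $\int\psi_i=1$. Then choose $r_i>0$ to the left of $\operatorname{supp}\psi_i$, so small that $\|\psi_i\|_\infty\varrho_0(r_i)\le1/n$. Define
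\[
\Upsilon^i(r)=\int(|r|-s)^+\psi_i(s)\dd s,\qquad\Upsilon=\frac1n\sum_{i=1}^n\Upsilon^i .
\]
The supports of the $\psi_i$ are disjoint, so $\Upsilon''(r)\le1/(n\varrho(|r|))\le\eps/|r|$. By A.5, the Wiener part of \eqref{eq:key} is at most $\Theta/(2n)$.

For the jump part we may assume $r=a-b>0$, since $\Upsilon$ is even. Put $\tilde\Delta=\max\{\Delta,-r\}$, so that $|\tilde\Delta|\le|\Delta|$. As $|\partial_yR_\Upsilon|\le2$,
\[
R_\Upsilon(r,\Delta)\le2(r+\Delta)^-+\frac1n\sum_{i=1}^nR_i,\qquad R_i:=R_{\Upsilon^i}(r,\tilde\Delta).
\]
The first term contributes at most $2Lr$, by A.6(iii). We bound $R_i$ in three ways.

\emph{Any $r$.} If $|\Delta|\le r/2$, then $(\Upsilon^i)''\le2/r$ between $r$ and $r+\Delta$, so $R_i\le\Delta^2/r$. Otherwise $R_i\le2|\Delta|$. In both cases $R_i\le6\Delta^2/(r+|\Delta|)$, and A.6(ii) gives $\int R_i\dd m\le6\Theta$.

\emph{The case $r\ge r_{i-1}$.} Now $\operatorname{supp}\psi_i\subset(0,r/(2n))$ and $r+\tilde\Delta\ge0$. Hence
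\[
R_i=\int(s-r-\tilde\Delta)^+\psi_i(s)\dd s\le\frac r{2n}\one_{\{|\Delta|>r/2\}}\le\frac3n\,\frac{\Delta^2}{r+|\Delta|},
\]
and $\int R_i\dd m\le3\Theta/n$.

\emph{The case $r\le r_i$.} Here $R_i\le\|\psi_i\|_\infty\Delta^2$, and A.6(i) gives $\int R_i\dd m\le\Theta/n$.

A given $r$ lies in at most one of the intervals $(r_i,r_{i-1})$. Therefore $\frac1n\sum_i\int R_i\dd m\le9\Theta/n$, which proves \eqref{eq:key}.
\end{proof}

We apply the lemma to perturbed equations. Let $\delta\in[0,1]$, and let $U\in L^2(Q)$ and $S\in L^2(Q;\K)$ be predictable. Call $X\in\X$ a \emph{$\delta$-solution with data $(U,S)$} if
\begin{equation}\label{eq:approx}
X(t)=X(0)+\int_0^t\big(\Div\A(v)+U\big)\dd s+\M_t(\sigma(X_-)+S)
\end{equation}
for some progressively measurable $v$ that lies in $L^p(0,T;W_0^{1,p})$ a.s.\ and satisfies $|X-v|\le\delta$ and $|\nabla(X-v)|\le\delta$ a.e.\ in $Q$.

\begin{lem}\label{lem:L1}
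For $i=1,2$, let $X_i$ be a $\delta_i$-solution with data $(U_i,S_i)$, and assume $[X_i]_T+\|S_i\|_{L^2(Q;\K)}\le M$. Put $w=X_1-X_2$. For every $\eps\in(0,1)$,
\begin{align*}
\E\|w(t)\|_1\le e^{2Lt}\Big(&\E\|w(0)\|_1+\E\int_{D_t}|U_1-U_2|\\
&+C_M\eps+C_{M,\eps}\big(\delta_1+\delta_2+\|S_1-S_2\|_{L^2(Q;\K)}\big)\Big).
\end{align*}
If $L=0$, the same holds with $w^+$ and $(U_1-U_2)^+$ in place of $w$ and $U_1-U_2$.
\end{lem}

\begin{proof}
Let $\Phi$ be an entropy with $r\Phi''(r)$ bounded. Apply Lemma \ref{lem:ito} to $w$, with $G=A(v_1)-A(v_2)$ and $f=\Div\mathbf g+U_1-U_2$, where $\mathbf g=F(v_1)-F(v_2)$. We have
\[
\int_D\Phi'(w)\Div\mathbf g=-\int_D\Phi''(w)\,\mathbf g\cdot\nabla w .
\]
Indeed, this holds when the components of $\mathbf g$ are truncated. The truncation can be removed because $|\mathbf g|\le C(1+|w|)$, which makes $\Phi''(w)|\mathbf g|$ bounded.

Thus $A$ and $F$ together contribute to the right side of \eqref{eq:ito} the integral of
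\begin{equation}\label{eq:flux}
-\Phi''(w)\big(\A(v_1)-\A(v_2)\big)\cdot\nabla w\le\Phi''(w)\,(|w|+\delta_1+\delta_2)\,\Gamma ,
\end{equation}
where
\[
\Gamma=(C_4|\nabla v_2|^{p-1}+K_3)|\nabla(v_1-v_2)|+|A(v_1)-A(v_2)|+\operatorname{Lip}(F)|\nabla w| .
\]
To get the inequality, replace $\nabla w$ by $\nabla(v_1-v_2)$ in the term with $A$, insert $A(x,v_1,\nabla v_2)$, and use A.2. H\"older's inequality gives $\|\Gamma\|_{L^1(Q)}\le C_M$.

Take $\Phi=\Upsilon_\eps$ and take expectations. The term \eqref{eq:flux} contributes at most $C_M\eps+C_{M,\eps}(\delta_1+\delta_2)$. By \eqref{eq:Ilip} and \eqref{eq:key},
\[
\E\mathcal V_t^\Phi\le2L\int_0^t\E\|w\|_1\dd s+C_M\eps+C_{M,\eps}\|S_1-S_2\|_{L^2(Q;\K)} .
\]
Gronwall's lemma gives the first claim. For the second, use $\Phi(r)=\Upsilon_\eps(r^+)$. Both $\Phi$ and $\Upsilon_\eps-\Phi$ are entropies, so $\I_\Phi\le\I_{\Upsilon_\eps}$, and $0\le\Phi'\le1$.
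\end{proof}

\subsection{Existence of strong solution}
We solve the equation first without noise, then with additive noise, and then in general.

\subsubsection{\bf Semi-discrete scheme for the equation without noise}

\begin{lem}\label{lem:det}
For $y_0\in L^2$ there is a unique $y\in C([0,T];L^2)\cap L^p(0,T;W_0^{1,p})$ with $\partial_ty=\Div\A(y)$ and $y(0)=y_0$. The map $(t,y_0)\mapsto\mathcal T_ty_0:=y(t)\in L^2$ is Borel.
\end{lem}

\begin{proof}
Let $\kappa=T/n$, and let $F_\kappa$ be $F$ composed with truncation at level $1/\kappa$. Consider the operator $y\mapsto y-\kappa\Div(A(y)+F_\kappa(y))$ from $W_0^{1,p}\cap L^2$ to its dual. It is bounded, and it is coercive since $\int_DF_\kappa(y)\cdot\nabla y=0$. It is pseudomonotone, because $A$ is monotone in the gradient and $W_0^{1,p}\subset L^p$ is compact. By Brezis' theorem \cite[Theorem 2.6]{Roub}, such an operator is onto. So we can solve $y_k-\kappa\Div(A(y_k)+F_\kappa(y_k))=y_{k-1}$ successively.

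Put $y^\kappa=y_k$ on $((k-1)\kappa,k\kappa]$. Testing with $y_k$ and summing gives
\begin{equation}\label{eq:disc}
\tfrac12\|y_k\|_2^2+\int_{D_{k\kappa}}A(y^\kappa)\cdot\nabla y^\kappa\le\tfrac12\|y_0\|_2^2 .
\end{equation}
Hence $y^\kappa$ is bounded in $L^\infty(0,T;L^2)\cap L^p(0,T;W^{1,p}_0)$, and the scheme gives
\[
\|y^\kappa(t)-y^\kappa(s)\|_{\mathbb Y}\le C(|t-s|+\kappa)^{1/p}.
\]
A bounded subset of $L^p(0,T;W_0^{1,p})$ whose time translates converge uniformly in $L^p(0,T;\mathbb Y)$ is relatively compact in $L^p(D_T)$ \cite[Theorem 5]{Simon}. Along a subsequence, therefore, $y^\kappa\to y$ in $L^p(D_T)$ and $A(y^\kappa)\rightharpoonup G$ in $L^{p'}(D_T)^d$. Moreover, for every $t$,
\[
y^\kappa(t)\rightharpoonup y(t)=y_0+\int_0^t\Div(G+F(y))\dd s\quad\text{in }L^2 .
\]

By Lemma \ref{lem:energy}, $y$ is continuous in $L^2$ and $\frac12\|y(T)\|_2^2+\int_{D_T}G\cdot\nabla y=\frac12\|y_0\|_2^2$. Comparing with \eqref{eq:disc} gives $\limsup\int_{D_T}A(y^\kappa)\cdot\nabla y^\kappa\le\int_{D_T}G\cdot\nabla y$. For $\zeta\in L^p(D_T)^d$ we have $A(\cdot,y^\kappa,\zeta)\to A(\cdot,y,\zeta)$ in $L^{p'}$. Monotonicity then yields
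\[
\int_{D_T}(G-A(\cdot,y,\zeta))\cdot(\nabla y-\zeta)\ge0 .
\]
Taking $\zeta=\nabla y\pm s\zeta'$ and letting $s\downarrow0$ (Minty's argument), we get $G=A(y)$.

Lemma \ref{lem:L1} with $\sigma=0$ gives uniqueness and shows that $\mathcal T_t$ is an $L^1$-contraction. Together with the $L^2$-bound, this makes $\mathcal T_t$ continuous from $L^2$ to weak $L^2$, hence Borel. Continuity in $t$ gives joint measurability.
\end{proof}

\subsubsection{\bf Convergence analysis}

\begin{prop}\label{prop:closure}
Let $X_n$ be $\delta_n$-solutions with data $(U_n,S_n)$ and $X_n(0)=u_0$. Assume that $\sup_n[X_n]_T<\infty$, $\delta_n\to0$, $U_n\to U$ in $L^2(Q)$ and $S_n\to S$ in $L^2(Q;\K)$. Assume also that $|\sigma(X_n)|^2$ is uniformly integrable on $Q$. Then there is a $0$-solution $u$ with data $(U,S)$ and $u(0)=u_0$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:L1}, $(X_n)$ is a Cauchy sequence in $L^1(Q)$. Let $u$ be its limit, and let $v_n$ be as in \eqref{eq:approx}. Along a subsequence, $X_n\to u$ and $v_n\to u$ a.e., $v_n\rightharpoonup u$ in $L^p(\Omega\times(0,T);W_0^{1,p})$, and $A(v_n)\rightharpoonup G$ in $L^{p'}(Q)^d$. By A.5 and A.6(i), $\sigma(x,\cdot)$ is continuous. Vitali's theorem gives $\sigma(X_n)\to\sigma(u)$ in $L^2(Q;\K)$. Passing to the weak limit in \eqref{eq:approx}, we obtain for a.e.\ $(\omega,t)$
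\[
u(t)=u_0+\int_0^t\big(\Div(G+F(u))+U\big)\dd s+\M_t(\sigma(u)+S).
\]
Redefine $u$ as the right side. It is adapted, c\`adl\`ag in $\mathbb Y$ and a.s.\ continuous at $T$. By Fatou's lemma, $\|u(t)\|_2^2\le\liminf_n\sup_s\|X_n(s)\|_2^2$ for a.e.\ $t$, and this bound has finite mean. The path regularity in $\mathbb Y$ extends the bound to all $t$. Hence $u\in\X$.

It remains to identify $G$. Apply Lemma \ref{lem:ito} to $w_n=X_n-u$ with the entropy $\Phi_1$, and put $\theta_n=\chi(w_n)$. The functions $f_n=\Div(F(v_n)-F(u))+U_n-U$ are bounded in $L^{\min\{p,2\}}(Q)$, while $\Phi_1'(w_n)\to0$ in every $L^q(Q)$ with $q<\infty$. The noise integrand of $w_n$ tends to zero in $L^2(Q;\K)$. Therefore
\[
\limsup_n\int_Q\theta_n(A(v_n)-G)\cdot\nabla w_n\le0 .
\]
We have $\theta_n\to1$ boundedly a.e., $\nabla w_n\rightharpoonup0$ and $|\nabla(X_n-v_n)|\le\delta_n$. It follows that $\limsup\int_Q\theta_nA(v_n)\cdot\nabla(v_n-u)\le0$.

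Let $\zeta\in L^p(Q)^d$. Where $\theta_n\ne0$ we have $|v_n|\le|u|+3$. So $\theta_nA(\cdot,v_n,\zeta)\to A(\cdot,u,\zeta)$ in $L^{p'}(Q)^d$ by dominated convergence. Consequently
\[
0\le\limsup_n\int_Q\theta_n\big(A(v_n)-A(\cdot,v_n,\zeta)\big)\cdot(\nabla v_n-\zeta)\le\int_Q\big(G-A(\cdot,u,\zeta)\big)\cdot(\nabla u-\zeta).
\]
Minty's argument gives $G=A(u)$.
\end{proof}

\subsubsection{\bf Additive noise}

\begin{lem}\label{lem:add}
Assume {\rm A.1--A.3}, and let $S\in L^2(Q;\K)$ be predictable. There is $X\in\X$ with
\[
X(t)=u_0+\int_0^t(\Div\A(X)+U)\dd s+\M_t(S).
\]
\end{lem}

\begin{proof}
Take an orthonormal basis of $L^2$ contained in $C_c^\infty(D)$, and let $\Pi_n$ project onto its first $n$ elements. The process $Y_n(t)=\int_0^t\Pi_nU\dd s+\M_t(\Pi_nS)$ is finite-dimensional and c\`adl\`ag. As in path-wise stochastic integration \cite{Kar}, use the stopping times
\[
\tau_0=0,\qquad\tau_{k+1}=\inf\{t>\tau_k:\|Y_n(t)-Y_n(\tau_k)\|_{W^{1,\infty}}>1/n\}.
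\]
Almost surely, only finitely many of them lie in $[0,T]$, and these are distinct. Put $v_n(0)=u_0$. On $[\tau_k,\tau_{k+1})$, set
\[
v_n(t)=\mathcal T_{t-\tau_k}v_n(\tau_k),\qquad X_n(t)=v_n(t)+Y_n(t)-Y_n(\tau_k),
\]
and restart from $v_n(\tau_{k+1})=v_n(\tau_{k+1}-)+Y_n(\tau_{k+1})-Y_n(\tau_k)$. These processes are adapted and c\`adl\`ag, $\|X_n-v_n\|_{W^{1,\infty}}\le1/n$, and
\[
X_n(t)=u_0+\int_0^t\Div\A(v_n)\dd s+Y_n(t).
\]

Apply Lemma \ref{lem:energy} with $G=A(v_n)+F(v_n)-F(X_n)$ and $g=\Pi_nU$. The difference $F(v_n)-F(X_n)$ is uniformly bounded. By A.2 and the inequalities of Poincar\'e and Young,
\[
\int_DG\cdot\nabla X_n\ge C_1\|\nabla v_n\|_p^p-\|K_1\|_1-\|A(v_n)\|_1-C\|\nabla X_n\|_1\ge c\|\nabla X_n\|_p^p-C .
\]
Thus $\sup_n[X_n]_T<\infty$. Proposition \ref{prop:closure}, with $\sigma=0$ and data $(\Pi_nU,\Pi_nS)$, completes the proof.
\end{proof}

\subsubsection{\bf Proof of Theorem \ref{thm:exist}}\leavevmode

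\noindent{\bf Step (i): a delayed equation.} We use Tonelli's approximation. Let $\kappa=T/n$. Applying Lemma \ref{lem:add} on successive intervals of length $\kappa$, we obtain $X_n\in\X$ with
\[
X_n(t)=u_0+\int_0^t(\Div\A(X_n)+U)\dd s+\M_t(\sigma(\bar X_n)),
\]
where $\bar X_n(t)=X_n((t-\kappa)-)$ for $t>\kappa$ and $\bar X_n(t)=0$ otherwise. By \eqref{eq:energy}, A.4 and Gronwall's lemma, $\sup_n[X_n]_T<\infty$.

The equation gives $\E\|X_n(t)-X_n(t-\kappa)\|_{\mathbb Y}\le C(\kappa^{1/p}+\kappa^{1/2})$. Since $W_0^{1,p}\subset L^1$ is compact, $\|v\|_1\le\eps\|\nabla v\|_p+C_\eps\|v\|_{\mathbb Y}$ for every $\eps>0$. Hence
\begin{equation}\label{eq:delay}
X_n-\bar X_n\to0\quad\text{in }L^1(Q).
\end{equation}

\noindent{\bf Step (ii): $X_n^2$ is uniformly integrable.} Define the bounded monotone functions
\[
\mathfrak d_M(t)=\sup_n\sup_{s\le t}\E\int_DX_n(s)^2\one_{\{|X_n(s)|>M\}},\qquad\mathfrak d(t)=\lim_{M\to\infty}\mathfrak d_M(t).
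\]
Let $\Psi_k(r)=r^2/2-\Phi_k(r)$. Then $0\le\Psi_k''\le\one_{\{|r|>k\}}$ and $r^2\one_{\{|r|>4k\}}\le8\Psi_k(r)$. Subtracting the two identities of Lemma \ref{lem:energy} and using coercivity, we get
\begin{align*}
\E\int_D\Psi_k(X_n(t))&\le\E\int_D\Psi_k(u_0)+\int_Q\one_{\{|X_n|>k\}}(K_1+|X_nU|)\\
&\quad+\E\int_{D_t}\I_{\Psi_k}(X_n,\sigma(\bar X_n)).
\end{align*}
The set $\{|X_n|>k\}\subset Q$ has measure at most $C/k^2$. So the first two terms on the right tend to zero as $k\to\infty$, uniformly in $n$.

Where $|\bar X_n|>M$, the last integrand is at most $K_4+C_5\bar X_n^2$. Where $|\bar X_n|\le M$, it is at most
\[
(K_4+C_5M^2)\one_{\{|X_n|>k/2\}}+\sup_{|a|\le M}\int_E\eta(x,a;z)^2\one_{\{|\eta(x,a;z)|>k/2\}}\,m({\rm d}z).
\]
The supremum is bounded by $K_4+C_5M^2$. It tends to zero as $k\to\infty$ for a.e.\ $x$, because $\{\eta(x,a;\cdot):|a|\le M\}$ is compact in $L^2(m)$. Letting $k\to\infty$ and then $M\to\infty$, we find $\mathfrak d(t)\le8C_5\int_0^t\mathfrak d\dd s$. Hence $\mathfrak d=0$.

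\noindent{\bf Step (iii): conclusion.} By Step (ii) and A.4, both $|\sigma(X_n)|^2$ and $|\sigma(\bar X_n)|^2$ are uniformly integrable. Put $S_n=\sigma(\bar X_n)-\sigma(X_{n-})$. Then, a.e.\ in $Q$,
\[
|S_n|^2\le(\varrho+\varrho_0)(|X_n-\bar X_n|)\,\Theta(\cdot,X_n,\bar X_n).
\]
Note that A.5 forces $\varrho(0)=0$. By \eqref{eq:delay}, $S_n\to0$ in measure, and hence in $L^2(Q;\K)$. Since $X_n$ is a $0$-solution with data $(U,S_n)$, Proposition \ref{prop:closure} gives a strong solution of \eqref{eq:main}. Its path regularity and the bound on $[u]_T$ follow from Lemma \ref{lem:energy}, A.4 and Gronwall's lemma. \qed

\subsection{Proof of Theorem \ref{thm:unique}}
Apply Lemma \ref{lem:L1} with $\delta_i=0$ and $S_i=0$, and let $\eps\to0$. For equal data the solutions agree a.s.\ at each time, so they are indistinguishable by right-continuity. \qed

\section{Existence and uniqueness of invariant measure}\label{sec:inv}
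Throughout this section $U=0$.

\begin{lem}\label{lem:markov}
$\{P_t\}$ is a Feller Markov semigroup on $L^1$.
\end{lem}

\begin{proof}
The Feller property follows from \eqref{eq:L1}. Let $u(t;s,\xi)$ be the solution started at time $s$ from an $\mathcal F_s$-measurable $\xi\in L^2(\Omega;L^2)$. Let $\phi$ be bounded and Lipschitz on $L^1$. We claim that
\[
\E[\phi(u(s+t;s,\xi))\mid\mathcal F_s]=P_t\phi(\xi).
\]
For deterministic $\xi$, carry out the construction of Section \ref{sec:wp} in the filtration of the noise increments after time $s$. It uses only Borel maps, stochastic integrals and limits in probability. The result is therefore independent of $\mathcal F_s$, and its law does not depend on $s$. By uniqueness it is $u(s+\cdot\,;s,\xi)$. The claim extends to simple $\xi$ by uniqueness, and to all $\xi$ by \eqref{eq:L1}. Taking $\xi=u(s,v)$ gives $P_{s+t}\phi=P_sP_t\phi$ on $L^2$, and on $L^1$ by continuity.
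\end{proof}

\subsection{Proof of Theorem \ref{thm:inv}}
Take expectations in the energy identity of Lemma \ref{lem:energy}. Coercivity and \eqref{eq:growth} give
\begin{equation}\label{eq:avg}
\Big(2C_1-\frac{c_0}{\lambda_1}\Big)\frac1T\,\E\int_0^T\|\nabla u(t,v)\|_p^p\dd t\le\frac{\|v\|_2^2}T+2\|K_1\|_1+\|K_5\|_1 .
\end{equation}
Closed balls of $W_0^{1,p}$ are compact in $L^1$. So the measures $\frac1T\int_0^TP_t^*\delta_0\dd t$ are tight. By the Feller property and the Krylov--Bogoliubov argument, any limit point as $T\to\infty$ is invariant. The moment bound follows by lower semicontinuity, and the last assertion from Sobolev's embedding. \qed

\subsection{Proof of Theorem \ref{thm:mix}}
For $v_1,v_2\in L^2$, write $u_i=u(\cdot,v_i)$ and $w=u_1-u_2$. Since $L=0$, Theorem \ref{thm:unique} shows that $\E\|w(t)\|_1$ is nonincreasing and that ordered data give ordered solutions.

\medskip
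\noindent{\bf Step (i): an inequality under B.1.} Both $u_i$ lie between the solutions starting from $v_1\wedge v_2$ and $v_1\vee v_2$, and these data are at distance $\|v_1-v_2\|_1$. In Steps (i)--(iii) we may therefore assume $v_1\ge v_2$. Put
\[
Y=\int_Dw\dd x=\|w\|_1,\qquad\bar S=(\alpha,j)=\int_D\big(\sigma(u_{1-})-\sigma(u_{2-})\big)\dd x .
\]
Use \eqref{eq:ito} with $\Upsilon_\eps$ between times $s<t$, and let $\eps\to0$. The right side of \eqref{eq:flux} is at most $\eps\Gamma$, and $\E\mathcal V_t^{\Upsilon_\eps}\le C\eps$ by \eqref{eq:key}. The martingale converges to $\M(\bar S)$, because $\sigma(u_1)=\sigma(u_2)$ where $w=0$. Hence $Y-\M(\bar S)$ is nonincreasing. It is also continuous, since $Y$ and $\M(\bar S)$ have the same jumps. Moreover $Y_-+j\ge0$ a.e., because $L=0$.

For $y>0$ and $y+j\ge0$,
\[
\sqrt y+\frac j{2\sqrt y}-\sqrt{y+j}=\frac{j^2}{2\sqrt y\,(\sqrt y+\sqrt{y+j})^2}\ge\frac{j^2}{8\sqrt y\,(y+|j|)} .
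\]
Apply the scalar It\^o formula to $\sqrt{Y+\delta}$, and let $\delta\downarrow0$ using Fatou's lemma. We obtain
\begin{equation}\label{eq:sqrt}
\E\sqrt{Y_t}+\frac18\,\E\int_s^t\sqrt Y\,q\dd r\le\E\sqrt{Y_s},\qquad q:=\frac{|\alpha|^2}{Y^2}+\int_E\frac{j^2}{Y(Y+|j|)}\dd m ,
\end{equation}
where $q=0$ on $\{Y=0\}$.

Rescale $e$ so that $|e|_\K\le1$ and its second component is bounded by one. Use the Cauchy--Schwarz inequality for $\alpha$ and for $j$ on $\{|j|\le Y\}$. On the complement, use $|j|\le2j^2/(Y+|j|)$. This gives
\begin{equation}\label{eq:Z}
Z:=\int_D\big(\sigma_e(u_1)-\sigma_e(u_2)\big)\dd x=(\bar S,e)_\K\le Y(\sqrt{2q}+2q)\quad\text{a.e.}
\end{equation}

\noindent{\bf Step (ii): proof of (c).} Here $Z\ge cY$, so $q$ is bounded below by a positive constant on $\{Y>0\}$. By \eqref{eq:sqrt} and density,
\[
\E\|u(t,v_1)-u(t,v_2)\|_1^{1/2}\le e^{-c't}\|v_1-v_2\|_1^{1/2}\qquad(v_1,v_2\in L^1).
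\]
Thus, for $t>0$, $P_t^*$ is a strict $\mathcal W_{1/2}$-contraction of the complete space of probability measures with finite moment of order $1/2$. These maps commute, so they have a common fixed point $\mu$, and the stated rate follows. In particular $P_t\phi\to\int\phi\dd\mu$ pointwise for bounded continuous $\phi$. Integrating against any invariant probability measure shows that it equals $\mu$.

\medskip
\noindent{\bf Step (iii): $\E\|w(t)\|_1\to0$ under B.1 and \eqref{eq:growth}.} Equip $\Omega\times(0,T)$ with the probability $\mathbb P\otimes{\rm d}t/T$, and let $T\to\infty$. By \eqref{eq:avg}, the variables $\|\nabla u_i\|_p$ and $Y$ have bounded $p$-th moments. By \eqref{eq:sqrt}, $\sqrt Yq\to0$ in mean. Then \eqref{eq:Z} shows that $Z\to0$ in probability.

For $R>0$, the set
\[
\big\{(y_1,y_2)\in(W_0^{1,p})^2:\ y_1\ge y_2,\ \|\nabla y_i\|_p\le R,\ \|y_1-y_2\|_1\ge1/R\big\}
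\]
is compact in $L^1\times L^1$. On it, $\int_D(\sigma_e(y_1)-\sigma_e(y_2))$ is positive by B.1 and lower semicontinuous by Fatou's lemma. It is therefore bounded below by a positive constant. As $R$ is arbitrary, $Y\to0$ in probability, and in mean because $p>1$. Monotonicity gives $\E Y_T\le\frac1T\int_0^T\E Y_t\dd t\to0$.

\medskip
\noindent{\bf Step (iv): a logarithmic estimate under B.2 and \eqref{eq:growth}.} Let $T\ge2+\|v_1\|_2^2+\|v_2\|_2^2$ and $\delta=T^{-1/2}$. Write $\langle f\rangle=\frac1T\E\int_{D_T}f$, and put
\[
B=1+|\nabla u_1|+|\nabla u_2|,\qquad\Lambda=B^p+K_3^{p'}+K_3^2,\qquad\ell=\log(1+|w|/\delta).
\]
By \eqref{eq:avg}, $\langle\Lambda\rangle+\langle|w|^p\rangle\le C$. We have $B^{p-2}\ge1/\Lambda$ and $B^{2-p}K_3^2\le\Lambda$; for $p<2$ the latter is Young's inequality. Thus A.2, A.3 and B.2 give
\begin{equation}\label{eq:coerc}
\begin{aligned}
(\A(u_1)-\A(u_2))\cdot\nabla w&\ge cB^{p-2}|\nabla w|^2-C(B^{p-1}+K_3)|w||\nabla w|\\
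&\ge\frac c2\,\frac{|\nabla w|^2}\Lambda-C\Lambda w^2 .
\end{aligned}
\end{equation}

Use the entropy $\Phi(r)=|r|/\delta-\log(1+|r|/\delta)$, for which $\Phi''(r)=(\delta+|r|)^{-2}$. For $r>0$ and $r+y\ge0$ we have $R_\Phi(r,y)=s-\log(1+s)$, where $s=y/(\delta+r)$. This is at most $s^2$ if $s\ge-1/2$. Otherwise it is at most $\log(1+r/\delta)\le4s^2\log(1+r/\delta)$. The jumps preserve order and $\sigma$ is Lipschitz, so
\[
\I_\Phi(w,\sigma(u_1)-\sigma(u_2))\le C(1+\ell).
\]
Apply Lemma \ref{lem:ito}, with the flux term written as on the left of \eqref{eq:flux}. Since $|\nabla\ell|^2=\Phi''(w)|\nabla w|^2$, inequality \eqref{eq:coerc} yields
\[
\Big\langle\frac{|\nabla\ell|^2}\Lambda\Big\rangle\le C\Big(\frac{\|w(0)\|_1}{\delta T}+\langle\Lambda\rangle+\langle1+\ell\rangle\Big)\le C(1+\langle\ell\rangle).
\]
By Poincar\'e's inequality in $W_0^{1,1}$ and the Cauchy--Schwarz inequality,
\[
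\langle\ell\rangle^2\le C\langle|\nabla\ell|\rangle^2\le C\langle\Lambda\rangle\langle|\nabla\ell|^2/\Lambda\rangle\le C(1+\langle\ell\rangle).
\]
Hence $\langle\ell\rangle\le C$. On $\{|w|>\sqrt\delta\}$ we have $\ell\ge\frac14\log T$. Therefore
\begin{equation}\label{eq:log}
\E\|w(T)\|_1\le\langle|w|\rangle\le|D|\sqrt\delta+\langle|w|^p\rangle^{1/p}\big\langle\one_{\{|w|>\sqrt\delta\}}\big\rangle^{1/p'}\le C(\log T)^{-1/p'} .
\end{equation}

\noindent{\bf Step (v): proof of (a) and (b).} Let $\mu$ be given by Theorem \ref{thm:inv}. By invariance,
\[
\mathcal W_1(P_t^*\delta_v,\mu)\le\int\E\|u(t,v)-u(t,v')\|_1\,\mu({\rm d}v').
\]
The integrand is at most $\|v-v'\|_1$. It tends to zero for data in $L^2$ by Steps (iii) and (iv), and for data in $L^1$ by contraction. Dominated convergence proves the convergence in (a). Uniqueness follows as in Step (ii).

For (b), replace $v'$ by its truncation at level $t^{1/4}$. This changes the integrand by at most $t^{-(p-1)/4}\|v'\|_p^p$. The truncation has squared $L^2$-norm at most $|D|\sqrt t$, so \eqref{eq:log} applies once $t\ge C(1+\|v\|_2^2)$. \qed

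\section{Counterexamples: proof of Proposition \ref{prop:sharp}}\label{sec:ex}
In all three examples $F=0$ and $h=0$.

\medskip
\noindent{\bf Proof of (i).} We first construct a scalar example. Put $\theta=2-2\gamma\in(1,2)$ and
\[
E=\{\pm2^{-k}:k\ge1\}\times\{1,-\tfrac12\},\qquad m(\{(y,s)\})=\frac{|y|^{-\theta}}{|s|},\qquad\eta_0(a;y,s)=sy\,\tau_y(a).
\]
Here $\tau_y$ is the tent function that equals $1$ at $y$ and is supported between $y/2$ and $2y$. The map $a\mapsto a+\eta_0$ fixes $y/2$ and $2y$ and sends $y$ to one of them, so it is nondecreasing. For $r=a-b>0$, the difference $\eta_0(a;z)-\eta_0(b;z)$ is nonzero for at most eight $z$, and it is bounded by $\min\{2r,|y|\}$. Its squared $L^2(m)$-norm is therefore at most $C\min\{r,1\}^{2-\theta}$.

Let $N^z$, $z\in E$, and $P^\pm$ be independent Poisson processes with rates $m(\{z\})$ and $2^{n\theta}$ respectively. Define $X^n_0=0$ and
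\[
{\rm d}X^n=\sum_{z:\,|y|\ge2^{-n}}\eta_0(X^n_-;z)\dd\widetilde N^z+2^{-n-1}\one_{\{|X^n_-|<2^{-n}\}}\dd(P^+-P^-).
\]
The compensators cancel. So $X^n$ is a nearest-neighbour chain on $\{0\}\cup\{\pm2^{-k}:0\le k\le n+1\}$, absorbed at $\pm1$. At the other sites, its generator applied to $|a|^\theta$ takes one of the positive values $2^\theta+2^{1-\theta}-3$, $1-2^{1-\theta}$ and $2^{1-\theta}$. Hence $\frac{\rm d}{{\rm d}t}\E|X^n_t|^\theta\ge c(1-\E|X_t^n|^\theta)$, and
\begin{equation}\label{eq:nontriv}
\E|X_t^n|^\theta\ge1-e^{-ct}\quad\text{for all }n .
\end{equation}

The predictable brackets of $X^n$ have uniformly bounded densities. By Aldous' criterion \cite{Aldous}, $(X^n,(N^z)_z)$ converges in law along a subsequence, in the Skorokhod topology, to some $(X,(N^z)_z)$. Independence of the future Poisson increments from the joint past passes to the limit. For $k\le n$, the process
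\[
X^n-\sum_{z:\,|y|\ge2^{-k}}\int_0^\cdot\eta_0(X^n_-;z)\dd\widetilde N^z
\]
has second moment at most $Ct2^{-k(2-\theta)}$. When integrands converge jointly in law with martingale integrators that are bounded in $L^2$, the integrals converge jointly with them \cite[Theorem 2.2]{KP}. Letting $n\to\infty$ and then $k\to\infty$, we see that $X$ solves ${\rm d}X=\int_E\eta_0(X_-;z)\widetilde N({\rm d}z,{\rm d}t)$ with $X_0=0$. Moreover $|X|\le1$, and $X\not\equiv0$ by \eqref{eq:nontriv}.

Now take a nonzero $\varphi\in C_c^\infty(D)$ with $0\le\varphi\le1$ and $|\nabla\varphi|\le1$. Set
\[
A(\xi)=\big((|\xi|-1)^+\big)^{p-1}\xi/|\xi|,\qquad\eta(x,a;z)=\varphi(x)\,\eta_0(a/\varphi(x);z),
\]
with $\eta=0$ where $\varphi=0$. These data have the stated properties. Both $0$ and $\varphi X$ solve \eqref{eq:main} with $u_0=0$ and $U=0$.

\medskip
\noindent{\bf Proof of (ii).} Non-uniqueness of stationary solutions for $p>2$ is a known phenomenon \cite{BGM}, and Barenblatt's profiles give a short example. Assume $0\in D$. Put $\mathsf T(a)=\min\{a^+,1\}$ and $B(x,a)=(\frac p{p-2})^{p-1}\mathsf T(a)\,x$. For all small $c>0$, the function
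\[
y_c=\big((c-|x|^{p'})^+\big)^{\frac{p-1}{p-2}}
\]
is supported in $D$ and bounded by one. Differentiation gives $|\nabla y_c|^{p-2}\nabla y_c=-B(x,y_c)$, so each $y_c$ is stationary.

\medskip
\noindent{\bf Proof of (iii).} Let $D$ be the unit ball, and let $V=|x|^{-\beta}$ with $0<\beta<(d-2)/2$, so that $V\in W^{1,2}$. Take $\sigma=0$ and $A=\xi-\mathsf T(a)\nabla V$. Then A.2, B.2 and \eqref{eq:growth} hold with $p=2$, and $\mu=\delta_0$.

Let $g(s)=e^s$ for $s\le0$ and $g(s)=1+s$ for $s\ge0$, so that $g'=\mathsf T(g)$. Take $\varphi\in C_c^\infty(D)$ with $0\le\varphi\le1$ and $\varphi=1$ on $\{|x|\le1/2\}$. For $\lambda>2^\beta$, the function $y_\lambda=\varphi\,g(V-\lambda)$ satisfies $A(y_\lambda)=e^{V-\lambda}\nabla\varphi$. It is thus a stationary solution with a forcing bounded by $Ce^{-\lambda}$.

We have $y_\lambda\le v:=1+V$, and $y_\lambda\ge1$ on $\{V\ge\lambda\}$. The positive-part form of \eqref{eq:L1} gives
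\[
\|u(t,v)\|_1\ge\|y_\lambda\|_1-Cte^{-\lambda}\ge c\lambda^{-d/\beta}-Cte^{-\lambda}.
\]
Choosing $\lambda=2\log t$, we get $\mathcal W_1(P_t^*\delta_v,\mu)\ge c(\log t)^{-d/\beta}$ for large $t$. \qed

\begin{thebibliography}{99}
\bibitem{Aldous} D. Aldous, Stopping times and tightness, \emph{Ann. Probab.} 6 (1978), 335--340.
\bibitem{BT} G. Barrera and J. M. T\"olle, Mixing times for the stochastic $p$-Laplace equation, arXiv:2602.00853.
\bibitem{BGV} S. Bechtel, F. Germ and M. Veraar, An extended variational setting for critical SPDEs with L\'evy noise, arXiv:2412.17420.
\bibitem{BGM} L. Boccardo, T. Gallou\"et and F. Murat, Unicit\'e de la solution de certaines \'equations elliptiques non lin\'eaires, \emph{C. R. Acad. Sci. Paris S\'er. I} 315 (1992), 1159--1164.
\bibitem{DGG} K. Dareiotis, M. Gerencs\'er and B. Gess, Entropy solutions for stochastic porous media equations, \emph{J. Differential Equations} 266 (2019), 3732--3763.
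\bibitem{DGT} K. Dareiotis, B. Gess and P. Tsatsoulis, Ergodicity for stochastic porous media equations with multiplicative noise, \emph{SIAM J. Math. Anal.} 52 (2020), 4524--4564.
\bibitem{FuLi} Z. Fu and Z. Li, Stochastic equations of non-negative processes with jumps, \emph{Stochastic Process. Appl.} 120 (2010), 306--330.
\bibitem{GessTolle} B. Gess and J. M. T\"olle, Ergodicity and local limits for stochastic local and nonlocal $p$-Laplace equations, \emph{SIAM J. Math. Anal.} 48 (2016), 4094--4125.
\bibitem{Kar} R. L. Karandikar, On pathwise stochastic integration, \emph{Stochastic Process. Appl.} 57 (1995), 11--18.
\bibitem{KM} Kavin R and A. K. Majee, Nonlinear SPDE driven by L\'evy noise: well-posedness, optimal control and invariant measure, arXiv:2306.04303.
\bibitem{Khas} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.
\bibitem{KuMo} A. Kumar and M. T. Mohan, Well-posedness of a class of stochastic partial differential equations with fully monotone coefficients perturbed by L\'evy noise, arXiv:2209.06657.
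\bibitem{KP} T. G. Kurtz and P. Protter, Weak limit theorems for stochastic integrals and stochastic differential equations, \emph{Ann. Probab.} 19 (1991), 1035--1070.
\bibitem{LiMytnik} Z. Li and L. Mytnik, Strong solutions for stochastic differential equations with jumps, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47 (2011), 1055--1067.
\bibitem{LiPu} Z. Li and F. Pu, Strong solutions of jump-type stochastic equations, arXiv:1205.1085.
\bibitem{LiuTolle} W. Liu and J. M. T\"olle, Existence and uniqueness of invariant measures for stochastic evolution equations with weakly dissipative drifts, \emph{Electron. Commun. Probab.} 16 (2011), 447--457.
\bibitem{Majee} A. K. Majee, Stochastic optimal control of a evolutionary $p$-Laplace equation with multiplicative L\'evy noise, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020).
\bibitem{RSZ} M. R\"ockner, S. Shang and T. Zhang, Well-posedness of stochastic partial differential equations with fully local monotone coefficients, arXiv:2206.01107.
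\bibitem{Roub} T. Roub\'{\i}\v{c}ek, \emph{Nonlinear Partial Differential Equations with Applications}, Birkh\"auser, 2005.
\bibitem{SaZ} N. Sapountzoglou and A. Zimmermann, Well-posedness of renormalized solutions for a stochastic $p$-Laplace equation with $L^1$-initial data, \emph{Discrete Contin. Dyn. Syst.} 41 (2021), 2341--2376.
\bibitem{SZ} K. Schmitz and A. Zimmermann, Well-posedness of stochastic evolution equations with H\"older continuous noise, arXiv:2403.11917.
\bibitem{Simon} J. Simon, Compact sets in the space $L^p(0,T;B)$, \emph{Ann. Mat. Pura Appl.} 146 (1987), 65--96.
\bibitem{VZ19} G. Vallet and A. Zimmermann, Well-posedness for a pseudomonotone evolution problem with multiplicative noise, \emph{J. Evol. Equ.} 19 (2019), 153--202.
\bibitem{VZ21} G. Vallet and A. Zimmermann, Well-posedness for nonlinear SPDEs with strongly continuous perturbation, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 151 (2021), 265--295.
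\bibitem{YW} T. Yamada and S. Watanabe, On the uniqueness of solutions of stochastic differential equations, \emph{J. Math. Kyoto Univ.} 11 (1971), 155--167.
\bibitem{YangZhou} X. Yang and X. Zhou, Pathwise uniqueness for a SPDE with H\"older continuous coefficient driven by $\alpha$-stable noise, arXiv:1305.5624.
\end{thebibliography}

\end{document}
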